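# Dictionary Learning with Interacting Coefficients: Identifying Atoms and Dynamics from Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dictionary learning when the coefficients form the steady state of a linear network driven by independent non-Gaussian Lévy processes. The data are independent snapshots, with no time series and no interventions. If the coefficients are observed and each node has its own source, their law always determines the signed directed graph of the network, even with cycles and confounding inputs. If they are mixed by an unknown invertible dictionary, with one source per node, the law determines the atoms and all interaction weights up to order, scale and time units. The only possible exception is an α-stable source that excites decay rates in the ratio $1:(1+\alpha):(1+2\alpha):\cdots$, and this exception does occur. Atoms and weights are also identifiable for almost every network and overcomplete dictionary with at least three rows and a known number of atoms. For symmetric α-stable sources with known α and bounded conditioning, we estimate normalized edge weights in polynomial time. The same algorithm learns an unknown invertible dictionary, provided that every node has an outgoing edge and the resonance is excluded, both with a quantitative margin.

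## 1. Introduction

Recovering the matrix $A$ in

$$y=Ax \tag{1}$$

from samples of $y$ requires a model for the coefficients $x$. Independent component analysis (ICA) takes them to be independent. Pad et al. (2017) take them to be i.i.d. symmetric α-stable (SαS), and show that the dispersions of the projections of $y$ then determine $A$, even when it is overcomplete.

Coefficients often influence one another, and this appears to destroy identifiability. If $x=Gx+e$ with independent $e_j$, then $y=A(I-G)^{-1}e$, so the dictionary cannot be separated from the interactions. We show that the obstruction largely disappears when the interactions take time. The dictionary and the dynamics can then both be identified, although time is never observed.

**Prior work:** The identifiability of ICA is classical (Kagan et al., 1973; Comon, 1994), and Anderson et al. (2015) give efficient algorithms for heavy tails. Shimizu et al. (2006) use ICA to identify static acyclic networks. With cycles, several static networks can have the same law (Lacerda et al., 2008). Squires et al. (2023) identify a network behind an unknown mixing by using interventions. Heavy tails have been used to learn causal orders (Gnecco et al., 2021) and to learn graphs from increments of stable processes (Brück et al., 2026).

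Snapshots of linear diffusions are the subject of continuous Lyapunov models (Varando & Hansen, 2020; Dettling et al., 2023). These models use covariances, which cannot determine an unrestricted drift. The closest result that we know is due to Recke & Hansen (2026). They observe the whole state and use higher-order cumulants to identify a *generic* drift on a connected graph, up to scale.

**Sparse innovations:** We work with the Lévy measure of $y$, which exists without moments. Each jump of a source enters along one direction and is then carried by the flow of the network. The Lévy measure records these trajectories, and the atoms are their starting directions.

**Main contributions:**

1. When the state is observed and each node has its own source, we identify the signed graph of *every* network. Invertible dictionaries and interaction weights are identified outside one explicit resonance (Theorem 1, Corollaries 1 and 2).
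2. Three sensors identify almost every dictionary and network of any given size (Theorem 2).
3. For SαS sources, we give an algorithm with polynomial sample size and running time under explicit conditioning assumptions (Theorem 3).

**Organization:** Section 2 sets up the model. Section 3 states the theorems and the algorithm. Section 4 shows that the resonance is a real obstruction, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries and problem formulation

Norms are Euclidean or spectral unless indicated. A matrix is *Hurwitz* if its eigenvalues have negative real parts. We write $\partial_v$ for the derivative in direction $v$.

### 2.1. Lévy innovations

The jumps of a scalar Lévy process are described by its Lévy measure $\nu$ on $\mathbb R\setminus\{0\}$, which integrates $\min(1,s^2)$. The process is non-Gaussian exactly when $\nu\ne0$. Every infinitely divisible law on $\mathbb R^m$ likewise has a unique Lévy measure (Sato, 1999).

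We call $\nu\neq0$ *α-stable* if $\nu(rE)=r^{-\alpha}\nu(E)$ for all $r>0$. Integrability forces $0<\alpha<2$. An SαS process has no drift or Gaussian part, and its Lévy density is a multiple of $|s|^{-1-\alpha}$.

### 2.2. Problem formulation

Let $A$ be $m\times n$, and let $x$ have the stationary law of

$$dx=Fx\,dt+B\,dL+dW. \tag{2}$$

We assume the following throughout.

- The drift $F$ is Hurwitz.
- The columns $b_1,\dots,b_p$ of $B$ are nonzero and pairwise linearly independent.
- The *sources* $L_1,\dots,L_p$ are independent Lévy processes with Lévy measures $\nu_j\ne0$. They satisfy $\int_{|s|>1}\log|s|\,d\nu_j<\infty$, which is the condition for a stationary law to exist.
- The process $W$ is an independent Brownian motion with arbitrary covariance, possibly zero.

The *signed graph* of $F$ has an edge $j\to i$, with the sign of $F_{ij}$, whenever $i\neq j$ and $F_{ij}\ne0$. The case $B=I$ gives each node one source. Further columns of $B$ model confounding inputs.

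The *response* of source $j$ is

$$h_j(t)=Ae^{tF}b_j. \tag{3}$$

We discard sources whose response is identically zero. By Sato & Yamazato (1984), $y$ is infinitely divisible, and its Lévy measure $\Lambda$ on $\mathbb R^m\setminus\{0\}$ is given by

$$\int\varphi\,d\Lambda=\sum_{j=1}^p\int_0^\infty\!\!\int\varphi(s\,h_j(t))\,\nu_j(ds)\,dt. \tag{4}$$

When $A=I$, integrating along each trajectory gives

$$\int (Fx)^\top\nabla\varphi(x)\,\Lambda(dx)=-\sum_j\int\varphi(sb_j)\,\nu_j(ds) \tag{5}$$

for smooth $\varphi$ with compact support away from $0$. The same identity holds for any subset of the sources.

Two models are *equivalent* if they give $y$ the same law, and hence the same $\Lambda$. We mark the second model with primes. Its source laws and its number of sources may differ from those of the first.

## 3. Dictionary learning for interacting signals

For SαS sources of unit dispersion and $W=0$, the projection $u^\top y$ has dispersion

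$$\gamma(u)=\sum_j\int_0^\infty|u^\top h_j(t)|^\alpha\,dt. \tag{6}$$

For $F=-I$ and $B=I$, this is $\|A^\top u\|_\alpha^\alpha/\alpha$, the quantity studied by Pad et al. (2017). In general, each atom is replaced by a curve of atoms.

### 3.1. Identifiability

Let $V_j=\operatorname{span}\{F^kb_j:k\ge0\}$ be the subspace reached by source $j$, and let $d_j=\dim V_j$. We call source $j$ **resonant** if $d_j\ge2$, the measure $\nu_j$ is α-stable for some α, and the eigenvalues of $F$ on $V_j$ are

$$-\lambda,\quad-\lambda(1+\alpha),\quad\dots,\quad-\lambda\bigl(1+(d_j-1)\alpha\bigr) \tag{7}$$

for some $\lambda>0$. A source of finite variance is never resonant.

**Theorem 1** *Consider two equivalent models with $A=A'=I$.*

*(a) If source $j$ is not resonant, then $F'=c_jF$ on $V_j$ for some $c_j>0$.*

*(b) If no source of the first model is resonant, then $B'$ equals $B$ up to permutation and scaling of its columns.*

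*(c) If $b_j$ is parallel to a column of $B'$, then $F'b_j-c_jFb_j\in\mathbb Rb_j$ for some $c_j>0$, whether or not source $j$ is resonant.*

The proof is in Appendix A. Taking $b_j$ along a coordinate axis in (c) gives a statement with no exceptional drifts or source laws.

**Corollary 1** *Consider two equivalent models with $A=A'=I$, in which both $B$ and $B'$ have a column along every coordinate axis. Then $F$ and $F'$ have the same signed graph.*

The theorem also applies when the coefficients are hidden by a dictionary.

**Corollary 2** *Consider two equivalent models with invertible $A,A'$ and $B=B'=I$. Suppose that the first has no resonant source. After permuting and rescaling the coefficients of the second, we have $A'=A$ and $F'=FT$. Here $T$ is positive, diagonal, and constant on each weakly connected component of the graph of $F$.*

**Proof:** The vector $y$ follows (2) with drift $AFA^{-1}$ and input matrix $A$. By Theorem 1(b), we may arrange that $A'=A$. By (a), $T=F^{-1}F'$ acts as $c_j$ on $V_j$. This subspace contains $e_j$ and $Fe_j$. Thus $T=\operatorname{diag}(c_j)$, and $F_{ij}\ne0$ implies $c_i=c_j$. □

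We next allow $m<n$. A response is *non-algebraic* if some three of its coordinates satisfy no nonzero homogeneous polynomial relation. A model is *irredundant* if the following holds for each non-algebraic $h_j$: if $h_k(ct+\tau)$ is parallel to $h_j(t)$ for all real $t$, with $c\ne0$, then $k=j$, $c=1$ and $\tau=0$. This condition plays the role of pairwise independence of the atoms.

**Theorem 2** *Consider two equivalent models, of any state dimensions, of which the first is irredundant.*

*(a) If the second is also irredundant, then their non-algebraic responses are in bijection. The partner of $h_j(t)$ is $\rho_jh_j(c_jt)$ for some $\rho_j\ne0$ and $c_j>0$.*

*(b) If all $p$ responses of the first model are non-algebraic and $p'\le p$, then $p'=p$ and the second model is irredundant.*

**Corollary 3** *Let $m,n\ge3$ and $B=I$. For Lebesgue-almost every $A$ and Hurwitz $F$, the following holds for all source laws. Every equivalent model with $B'=I$ and at most $n$ atoms satisfies $A'=A$ and $F'=cF$ for some $c>0$, after its coefficients are permuted and rescaled.*

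Both statements are proved in Appendix B.

**Remark 1** *The dispersion (6) is unchanged if $h_j(t)$ is replaced by $\dot\psi(t)^{1/\alpha}h_j(\psi(t))$ for an increasing diffeomorphism $\psi$ of $(0,\infty)$. These substitutions are isometries of $L_\alpha$ (Lamperti, 1958), the continuous counterparts of signed permutations. Theorem 2 rests on the fact that only dilations of time can carry a non-algebraic response to another response of the form (3).*

### 3.2. Learning algorithm

Let $A=I$ and $W=0$. Let all sources be SαS with Lévy density $|s|^{-1-\alpha}$, so that their scales are absorbed in $B$. We assume that α is known, together with a number $\kappa\ge2$ such that

$$p\le\kappa,\qquad\|F\|\le\kappa,\qquad\|e^{tF}\|\le\kappa e^{-t/\kappa},\qquad \kappa^{-1}\le\|b_j\|^\alpha\le\kappa, \tag{8}$$

and such that the lines $\mathbb Rb_j$ make pairwise angles of at least $1/\kappa$. Define

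$$q_j=\frac{b_j}{\|b_j\|},\qquad f_j=(I-q_jq_j^\top)Fq_j,\qquad v_j=\frac{f_j}{\|b_j\|^\alpha}.$$

If $q_j=e_j$, then $v_j$ lists the weights of the edges leaving node $j$, divided by the strength of its source.

**Theorem 3** *Fix $\alpha\in(0,2)$, and let $\varepsilon,\delta\in(0,1)$. Under these assumptions, each task below can be performed with probability at least $1-\delta$, using a number of independent snapshots and real-number operations that is polynomial in $n,\kappa,1/\varepsilon$ and $\log(1/\delta)$.*

*(a) Given $q_j$, estimate $v_j$ to within $\varepsilon$.*

*(b) Suppose also that $\|f_j\|\ge1/\kappa$ for all $j$, and that*

$$\max\{\sigma_{\min}(F-\lambda I),\ \sigma_{\min}(F-(1+\alpha)\lambda I)\}\ge1/\kappa\quad\text{for all }\lambda\in\mathbb R. \tag{9}$$

*Without knowing $B$, find $p$ and estimate every pair $\pm(q_j,v_j)$ to within $\varepsilon$.*

The algorithm tests whether a trajectory starts in a given unit direction $q$. Let $P=I-qq^\top$ and $z(x)=Px/(q^\top x)$. Fix a smooth $\vartheta\ge0$, supported in $[1,2]$, with $\int\vartheta(s)s^{-1-\alpha}ds=1$. For a radius $r$ and a function $\chi$ on $q^\perp$, compute

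$$\widehat T(\chi)=\frac1{r\tau K}\sum_{k=1}^K\vartheta(\tau^{1/\alpha}q^\top y_k)\,\chi\bigl(z(y_k)/r\bigr). \tag{10}$$

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Use orthonormal coordinates $\xi$ on $q^\perp$. Let $\mathcal F$ consist of the products of a monomial of degree at most five with $\zeta^{(i)}(\|\xi\|^2)$, for $i=0,1,2$.

**Algorithm 1** Probe$(q,r)$

1. Reject if $\widehat T\bigl(\zeta(\|\xi\|^2/4)\bigr)>2M$.
2. By linear programming, seek $v\in q^\perp$ with coordinates in $[-2\kappa^2,2\kappa^2]$ such that $|\widehat T(\partial_v\chi)+\chi(0)|\le\eta$ for all $\chi\in\mathcal F$.
3. Return such a $v$ if one exists, and reject otherwise.

For (a), we probe $q_j$ and output zero on rejection. For (b), we probe the directions of an independent batch of snapshots. Appendix C chooses $M,\eta,r,\tau,K$ and proves the theorem.

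**Remark 2** *Suppose that $y=Ax$ for an unknown invertible $A$ with unit columns, and that $B=\operatorname{diag}(D_j)$. If the hypotheses of (b) hold for the drift $AFA^{-1}$ and input matrix $AB$, the algorithm returns the atoms. Since $(A^{-1}v_j)_i=F_{ij}/|D_j|^\alpha$ for $i\ne j$ when $q_j$ is the $j$th atom, it also returns the normalized edge weights, at an additional cost polynomial in $\|A^{-1}\|$.*

## 4. Limits of identifiability

Running a connected component faster does not change its stationary law. The time units in Corollaries 2 and 3 are therefore unavoidable. The next two examples show that resonance must also be excluded.

### 4.1. A source that looks like a sink

Take $A=I$ and one SαS source with $V_1=\mathbb R^d$ and eigenvalues (7). In a suitable basis,

$$h_1(t)=z^{1/\alpha}(1,z,\dots,z^{d-1}),\qquad z=e^{-\alpha\lambda t}.$$

Equation (6) becomes

$$\gamma(u)=\frac1{\alpha\lambda}\int_0^1\Bigl|\sum_{k=0}^{d-1}u_kz^k\Bigr|^\alpha dz.$$

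The substitution $z\mapsto1-z$ acts on $(1,z,\dots,z^{d-1})$ by a matrix $R$ and preserves this integral. Hence $(RFR^{-1},Rb_1)$ is equivalent to $(F,b_1)$. The vector $b_1$ is an eigenvector of the new drift but not of $F$, and $Rb_1$ is not parallel to $b_1$. The conclusions of Theorem 1(a) and (b) both fail.

### 4.2. A connected network with undetermined weights

Let $n=2$ and $A=B=I$. For $0<\theta<1$, take

$$F_\theta=-(1+\alpha)I+\alpha\begin{pmatrix}1-\theta&1-\theta\\ \theta&\theta\end{pmatrix},$$

with SαS sources of dispersions $\alpha\theta$ and $\alpha(1-\theta)$. In the coordinates $s=x_1+x_2$ and $z=x_2/s$, the flow is $\dot s=-s$ and $\dot z=-\alpha(z-\theta)$. The two responses cover $[0,\theta)$ and $(\theta,1]$, and

$$\gamma(u)=\int_0^1|(1-z)u_1+zu_2|^\alpha dz$$

for every $\theta$. These drifts are not proportional. They do share a signed graph, as Corollary 1 requires.

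## 5. Summary and future work

Under the hypotheses of Section 3, non-Gaussian snapshots identify both a dictionary and the network that couples its coefficients. For invertible dictionaries, the only obstruction is a resonance of stable laws.

Several questions remain open. Our overcomplete result gives no algorithm and does not cover two sensors. Theorem 3(b) excludes nodes without outgoing edges, and hence acyclic networks. The polynomial in Theorem 3 has high degree, and we have not tested the algorithm numerically.

## A. Proof of Theorem 1

**Lemma 1** *Let $h,g:\mathbb R\to\mathbb R^m$ be analytic, and suppose that the direction of $h$ is not constant. Let $Z$ be a set of pairs $(t,t')$, with uncountably many values of $t$, at which $h(t)$ and $g(t')$ are nonzero and parallel. Then there is a local analytic diffeomorphism $\psi$, whose graph meets $Z$, such that $g(\psi(t))$ is parallel to $h(t)$ on an interval.*

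**Proof:** Regard both curves in projective space. The curve $h$ visits each point at only countably many times, so $g$ is not constant either. Each curve has countably many critical times. Discard the pairs that involve one, and keep one pair for each remaining $t$.

The resulting set is uncountable, so it contains one of its accumulation points. Near that point, $g$ is an embedded arc defined by analytic equations. The curve $h$ satisfies these equations at an accumulating set of times, hence identically. Both parametrizations are regular, which gives $\psi$. □

**Separating the subspaces.** For a subspace $V$, let $\Lambda_V$ be the sum of the terms of (4) with $V_j=V$. An analytic curve either lies in a subspace or meets it at countably many times. The restriction of $\Lambda$ to $V$ is therefore $\sum_{\tilde V\subseteq V}\Lambda_{\tilde V}$. Induction on dimension gives $\Lambda_V=\Lambda'_V$ for all $V$.

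The two models thus reach the same subspaces, and each is invariant under both $F$ and $F'$. Fix $j$, restrict both drifts to $V=V_j$, and write $h=h_j$ and $d=d_j$. If the restrictions are proportional, the factor is positive because both are Hurwitz. Parts (a) and (c) then hold for $j$. Assume from now on that they are not proportional, so that $d\ge2$.

**A Lie algebra of symmetries.** Let $U$ be $V$ with the lines spanned by the columns of $B$ and $B'$ removed. These lines have zero $\Lambda_V$-measure. Let $\mathfrak g$ be the set of linear maps $G$ of $V$ such that

$$\int(Gx)^\top\nabla\varphi\,d\Lambda_V=0\qquad\text{for all }\varphi\in C_c^\infty(U).$$

This is a Lie algebra, because $(Gx)^\top\nabla\varphi$ is again a test function. By (5), it contains $F$ and $F'$. The flow of each $G\in\mathfrak g$ preserves $\Lambda_V$ for as long as it stays in $U$. In particular $I\notin\mathfrak g$, since a nonzero Lévy measure cannot be invariant under dilations.

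Because $\Lambda_V=\Lambda'_V$, almost every $h(t)$ with $t>0$ is parallel to a point on a response of the second model. Lemma 1 gives $e^{\psi(t)F'}b'=\rho(t)h(t)$ on an interval $J$, for some column $b'$ of $B'$. Differentiating shows that $F'h\in\operatorname{span}(h,\dot h)$ on $J$. The vectors $h$ and $\dot h=Fh$ are independent because $d\ge2$.

Let $\mathfrak h$ consist of the $G\in\mathfrak g$ that are tangent to the surface $\{sh(t):s\ne0,\ t\in J\}$, meaning that

$$Gh(t)=\pi_G(t)h(t)+\omega_G(t)\dot h(t).$$

This subalgebra contains $F$ and $F'$. The map $G\mapsto\omega_G\,\partial_t$ respects brackets up to sign. It is also injective. Indeed, if $\omega_G=0$, then $\pi_G(t)$ is a continuous eigenvalue of $G$, hence constant. As $h(J)$ spans $V$, the map $G$ is scalar, and therefore zero.

We use Lie's classification (Olver, 1995, Chapter 2): *a finite-dimensional Lie algebra of analytic vector fields on an interval that contains a nonvanishing field is isomorphic to $\mathbb R$, to the two-dimensional nonabelian algebra, or to $\mathfrak{sl}_2(\mathbb R)$.* Here $\omega_F=1$ and $\dim\mathfrak h\ge2$. Hence there are $H,N\in\mathfrak h$ with $[H,N]=N\ne0$. This relation makes $N$ nilpotent.

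**The resonance.** Choose $t_0\in J$ with $\omega_N(t_0)\ne0$, and put $v=h(t_0)$. Subtracting a multiple of $N$ from $H$, we may assume that $Hv=\beta v$. An arc of $h$ lies in

$$\Sigma=\{se^{zN}v:s\ne0,\ z\in\mathbb R\}.$$

That arc spans $V$, so $v,Nv,\dots,N^{d-1}v$ is a basis. Moreover, $HN^kv=(\beta+k)N^kv$. The pair $(s,z)$ gives coordinates on $\Sigma$, in which

$$N=\partial_z,\qquad H=\beta s\,\partial_s+z\,\partial_z.$$

The removed lines cut the $z$-axis into finitely many intervals. On each, invariance under $N$ shows that $\Lambda_V|_\Sigma$ has the form $\mu(ds)\,dz$, where $\mu$ integrates $\min(1,s^2)$. Invariance under $H$ gives $\mu(e^{\beta t}E)=e^{-t}\mu(E)$ for small $t$, and then for all $t$ by iteration.

At least one of these measures $\mu$ is nonzero. Hence $\beta=1/\alpha$ for some $\alpha\in(0,2)$, and $\Lambda_V|_\Sigma$ is homogeneous of degree $-\alpha$.

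In particular, $\operatorname{tr}H>0$. This excludes $\mathfrak h\cong\mathfrak{sl}_2(\mathbb R)$, in which every element is a sum of commutators. Thus $\mathfrak h=\operatorname{span}(H,N)$. Since $F$ is Hurwitz, its eigenvalues are a common negative multiple of $\beta+k$, for $0\le k<d$. This is (7).

The flows of $F$ and $F'$ now preserve $\Sigma$. So $b_j\in\Sigma$, and every response that contributes to $\Lambda_V$ either lies in $\Sigma$ or misses it. Apply (5) to those in $\Sigma$. The left side is homogeneous of degree $-\alpha$, and so is the measure on the right. Its terms lie on distinct lines, so $\nu_j$ is α-stable. Source $j$ is therefore resonant, which proves (a).

**Part (c).** Let $z_j$ be the coordinate of $b_j$, and let $\mu_-$ and $\mu_+$ be the radial measures on its two sides. For $G\in\mathfrak h$, let $w_G$ be the $z$-velocity of $G$ at $z_j$. For $\varphi$ supported near $z=z_j$, integration by parts gives

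$$\int_\Sigma(Gx)^\top\nabla\varphi\,d\Lambda_V=-w_G\int\varphi(s,z_j)\,(\mu_+-\mu_-)(ds).$$

By (5), $w_F(\mu_+-\mu_-)$ is a nonzero positive measure, and $w_{F'}(\mu_+-\mu_-)$ is nonnegative. Thus $c_j=w_{F'}/w_F\ge0$, and $F'b_j-c_jFb_j\in\mathbb Rb_j$.

If $c_j=0$, then $b_j$ is an eigenvector of $F'$. It is parallel to a column of $B'$, so a source of the second model reaches exactly $\mathbb Rb_j$. A source of the first model must do the same, and it can only be source $j$. This contradicts $d\ge2$.

**Part (b).** Without resonance, $F'=cF$ on each reached subspace $V$. Apply (5) to $\Lambda_V=\Lambda'_V$. The source measures of the two models differ by the factor $c$, so they lie on the same lines. □

## B. Proofs of Theorem 2 and Corollary 3

We use the theorem of Ax (1971): *if holomorphic functions $u_1,\dots,u_k$ on a disc are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(u_1,\dots,u_k,e^{u_1},\dots,e^{u_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.*

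**Lemma 2** *Let $h$ and $g$ be responses, with $h$ non-algebraic. If $g(\psi(t))$ is parallel to $h(t)$ for a local analytic diffeomorphism $\psi$, then $\psi$ is affine.*

**Proof:** Both responses are exponential polynomials. Let $\mu_1,\dots,\mu_k$ and $\mu'_1,\dots,\mu'_l$ be $\mathbb Z$-bases of the groups generated by their exponents. The fields

$$E=\mathbb C(t,e^{\mu_1t},\dots,e^{\mu_kt}),\qquad E'=\mathbb C(\psi,e^{\mu'_1\psi},\dots,e^{\mu'_l\psi})$$

have transcendence degrees at most $k+1$ and $l+1$. Both contain the ratios of the coordinates of $h$, two of which are algebraically independent. Their compositum therefore has transcendence degree at most $k+l$.

If $\psi$ were not affine, the functions $\mu_it$ and $\mu'_i\psi$ would be linearly independent over $\mathbb Q$ modulo constants. Ax's theorem would then give transcendence degree at least $k+l+1$. □

**Proof of Theorem 2.** Write $g_k$ for the responses of the second model, and let $h_j$ be non-algebraic. By (4), almost every $h_j(t)$ with $t>0$ is parallel to a nonzero point of some $g_k$. Lemmas 1 and 2 give $k$, $c\ne0$ and $\tau$ such that

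$$g_k(ct+\tau)=\rho(t)h_j(t) \tag{11}$$

on an interval. By analyticity, this holds on all of $\mathbb R$ with $\rho$ meromorphic. In particular, $g_k$ is non-algebraic.

Irredundancy of the first model implies that different $j$ have different $k$. Under the hypotheses of (b), this assignment is a bijection, and (11) transfers irredundancy to the second model. This proves (b).

Under the hypotheses of (a), the triple $(k,c,\tau)$ is unique, and exchanging the models gives the bijection. Remove from $\mathbb R$ the zeros of $h_j(t)$ and of $g_k(ct+\tau)$. Also remove each $t$ at which $h_j(t)$ is parallel to a nonzero response value of either model, at an index and time other than the two in (11). By Lemmas 1 and 2 and irredundancy, only countably many times are removed.

On the remaining times, $(s,t)\mapsto sh_j(t)$ is injective for $s\ne0$. Pulling back the two expressions for $\Lambda$ gives

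$$\mathbf 1_{t>0}\,\nu_j(ds)\,dt=|c|\,\mathbf 1_{ct+\tau>0}\,(\rho(t)_*\nu'_k)(ds)\,dt,$$

where $\rho_*$ denotes the image under multiplication by $\rho$. The two half-lines must agree, so $c>0$ and $\tau=0$. Integrating $s^2/(1+s^2)$ shows that

$$\int\frac{\rho(t)^2s^2}{1+\rho(t)^2s^2}\,\nu'_k(ds)$$

is constant for almost every $t>0$. This integral is strictly increasing in $|\rho(t)|$. Hence $\rho$ is constant, which proves (a). □

**Proof of Corollary 3.** Almost every $(A,F)$ has the following properties.

1. The eigenvalues $\lambda_1,\dots,\lambda_n$ of $F$ are linearly independent over $\mathbb Q$.
2. Every $e_j$ is cyclic for $F$. The matrix $A$ annihilates no eigenvector of $F$, and its first three rows are independent.
3. For $j\ne k$, there is no real $\tau$ for which $e^{\tau F}e_k$ is parallel to $e_j$.

The first two exclude countably many proper algebraic sets. For the third, fix $F_0$ and write $F=S^{-1}F_0S$. Failure puts $Se_j$ on the surface $\{\rho e^{\tau F_0}Se_k\}$, which is null because $n\ge3$. By Fubini's theorem, some conjugate of the set of bad drifts is null, and so is the set itself.

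By properties 1 and 2, each $h_j$ contains all $n$ exponents. Its first three coordinates are independent linear forms in the algebraically independent functions $e^{\lambda_it}$. Thus $h_j$ is non-algebraic.

To check irredundancy, suppose that $h_k(ct+\tau)$ is parallel to $h_j(t)$. Their coordinates lie in the group ring of the additive group generated by the $\lambda_i$ and $c\lambda_i$, which is a Laurent polynomial ring. The first two coordinates of $h_j$ are coprime in the subring generated by the $e^{\pm\lambda_it}$. They remain coprime in the larger ring, which is free over the subring. The same holds for $h_k(ct+\tau)$.

The proportionality factor is therefore a unit $\rho e^{bt}$, and $\{c\lambda_i\}=\{\lambda_i+b\}$. Comparing diameters gives $c=\pm1$. If $c=-1$, the spectrum is centrally symmetric, which contradicts property 1 for $n\ge3$. So $c=1$ and $b=0$. Comparing coefficients gives $e^{\tau F}e_k=\rho e_j$. Property 3 gives $j=k$. All the numbers $e^{\tau\lambda_i}$ are then equal, and property 1 gives $\tau=0$.

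Theorem 2 now yields $A'e^{tF'}e_j=\rho_jAe^{c_jtF}e_j$ after a permutation. Rescale so that $\rho_j=1$. The spectrum of $F'$ is $c_j$ times that of $F$ for every $j$, so all $c_j$ equal some $c$. Thus $A'=A$ and $AF'^k=A(cF)^k$ for all $k$. It follows that $AF^k(F'-cF)=0$ for all $k$. Since $A$ annihilates no eigenvector of $F$, we conclude that $F'=cF$. □

## C. Proof of Theorem 3

We write $\Pi$ for quantities bounded by $C_\alpha(n\kappa/\varepsilon)^C$ that do not depend on $\eta$ or $r$. The value of $\Pi$ may increase from line to line. The threshold $M\le\Pi$ is fixed in Lemma 3. We then choose, in this order,

$$\eta=1/\Pi,\qquad r\le\eta/\Pi,\qquad\theta(r)=r\eta/\Pi,$$

with each denominator large enough for the estimates below.

**The local equation.** Fix a unit vector $q$. Define a measure on $q^\perp$ and a functional by

$$\Gamma=\sum_j\int_0^\infty|q^\top h_j(t)|^\alpha\,\delta_{z(h_j(t))}\,dt,\qquad T(\chi)=\frac1r\int\chi(z/r)\,\Gamma(dz).$$

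By (8), both the mass of $\Gamma$ and $\int\min(1,\|x\|^2)\,d\Lambda$ are at most $\Pi$. Put

$$\ell=q^\top Fq,\qquad f=PFq,\qquad J=PFP-\ell P.$$

Along the flow, $z$ moves with velocity $X(z)=f+Jz-(q^\top Fz)z$. For smooth, compactly supported $\phi$, integrate the time derivative of $|q^\top h_j|^\alpha\phi(z(h_j))$. This gives

$$\int\bigl[X^\top\nabla\phi+\alpha(\ell+q^\top Fz)\phi\bigr]d\Gamma=-\sum_j|q^\top b_j|^\alpha\phi(z(b_j)). \tag{12}$$

Terms with $q^\top b_j=0$ are zero.

**Lemma 3** *There is an $M\in[1,\Pi]$ such that $\Gamma(\|z\|\le2r)\le Mr$ whenever $\|f\|\ge\varepsilon/(2\kappa)$ and $r\le\varepsilon/(48\kappa^2)$.*

**Proof:** Let $e=f/\|f\|$ and $R=\varepsilon/(12\kappa^2)$. For $\|z\|\le R$, we have $\|X(z)-f\|\le3\kappa R$, so $e^\top X\ge\varepsilon/(4\kappa)$. Apply (12) to

$$\phi(z)=\zeta(\|z\|^2/R^2)\int_0^{e^\top z}\zeta\bigl(s^2/(16r^2)\bigr)\,ds.$$

The term that differentiates the inner integral is nonnegative. It contributes at least $\varepsilon\,\Gamma(\|z\|\le2r)/(4\kappa)$. The inner integral has absolute value at most $4r$, so all other terms are bounded by $\Pi r$. □

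**Estimating $T$.** Let $\varphi(x)=\vartheta(q^\top x)\chi(z(x)/r)$. By (4), $\int\varphi\,d\Lambda=rT(\chi)$. For the mass test and for the coordinate derivatives of the members of $\mathcal F$, the derivatives of $\varphi$ up to order four are at most $Cr^{-4}$.

Let $Y_\tau$ be the Lévy process with $Y_1$ distributed as $y$. By stability, $Y_\tau$ is distributed as $\tau^{1/\alpha}y$. Its generator is

$$\mathcal A\varphi(x)=\tfrac12\int[\varphi(x+w)+\varphi(x-w)-2\varphi(x)]\,\Lambda(dw).$$

We have $\mathcal A\varphi(0)=\int\varphi\,d\Lambda$ and $\|\mathcal A^2\varphi\|_\infty\le\Pi r^{-4}$. Two applications of Dynkin's formula give

$$\bigl|\tau^{-1}\mathbb E\,\varphi(\tau^{1/\alpha}y)-rT(\chi)\bigr|\le\Pi\tau r^{-4}. \tag{13}$$

Take $\tau=\eta r^5/\Pi$. By Hoeffding's inequality, polynomially many snapshots make every required value of (10) accurate to within $\eta/\Pi$. This holds simultaneously at polynomially many directions chosen independently of these snapshots.

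We work on this event. Whenever Probe returns $v$, we have

$$T(\mathbf 1_{\|\xi\|\le1})\le3M,\qquad|T(\partial_v\chi)+\chi(0)|\le2\eta\quad(\chi\in\mathcal F). \tag{14}$$

**Near a source.** Suppose that $\|q-q_j\|\le\theta(r)$, and let $v^*=f/|q^\top b_j|^\alpha$. Then $\|v^*\|\le2\kappa^2$ and $\|v^*-v_j\|\le\Pi\theta(r)$. No other source has $\|z\|\le r$. If the mass bound in (14) holds, applying (12) to $\phi(z)=\chi(z/r)$ gives

$$|T(\partial_{v^*}\chi)+\chi(0)|\le\Pi\bigl(r+\theta(r)/r\bigr)\le\eta/2\quad(\chi\in\mathcal F). \tag{15}$$

If $\|f_j\|\ge\varepsilon/\kappa$, then $\|f\|\ge\varepsilon/(2\kappa)$, and Lemma 3 and (15) show that Probe does not reject. Rejection thus implies $\|v_j\|<\varepsilon$, in which case zero is a valid answer.

Suppose instead that Probe returns $v$, and take $\chi=\xi_i\zeta(\|\xi\|^2)$. Both $\partial_v\chi$ and $\partial_{v^*}\chi$ are combinations of members of $\mathcal F$ whose coefficients have absolute sum at most $\Pi$. Evaluate $T(\partial_v\partial_{v^*}\chi)$ once by (14) and once by (15). The results are $-v^*_i$ and $-v_i$, each to within $\Pi\eta$. Hence $\|v-v_j\|\le\varepsilon$, which proves (a).

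**Away from the sources.** Assume (9), and suppose that Probe returns $v$ although no source has $\|z(b_j)\|\le r$. Taking $\chi=\zeta(\|\xi\|^2)$ in (14) gives $\|v\|\ge1/\Pi$. Put

$$w=f/r,\qquad\mathcal D=(w+J\xi)^\top\nabla+\alpha\ell.$$

For smooth $\chi$ supported in the unit ball, (12) and the mass bound give

$$|T(\mathcal D\chi)|\le\Pi r\|\chi\|_{C^1}. \tag{16}$$

The commutator $[\partial_v,\mathcal D]=\partial_{Jv}$ commutes with $\partial_v$. Therefore

$$\partial_v(\partial_v\mathcal D-2\mathcal D\partial_v)+\mathcal D\partial_v^2=0.$$

Let $\chi$ be $\zeta(\|\xi\|^2)$ times a monomial of degree one or two. Then $(\partial_v\mathcal D-2\mathcal D\partial_v)\chi$ is a combination of members of $\mathcal F$ whose coefficients have absolute sum at most $\Pi(1+\|w\|)$. Apply the last identity to $\chi$, then apply $T$, using (14) and (16). We obtain

$$\bigl|w^\top\nabla^2\chi(0)\,v+(\alpha\ell v-Jv)^\top\nabla\chi(0)\bigr|\le\Pi\eta(1+\|w\|).$$

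The quadratic monomials give $\|w\|\|v\|\le\Pi\eta(1+\|w\|)$, so $\|w\|\le1$. The linear monomials then bound $Jv-\alpha\ell v$. With $\bar v=v/\|v\|$, these two conclusions read

$$\|Fq-\ell q\|\le r,\qquad\|PF\bar v-(1+\alpha)\ell\bar v\|\le\Pi\eta.$$

The first gives $\sigma_{\min}(F-\ell I)\le r$. On the plane spanned by $q$ and $\bar v$, the map $F-(1+\alpha)\ell I$ is within $\Pi\eta$ of a map with range in $\mathbb Rq$. Its least singular value is therefore at most $\Pi\eta$. This contradicts (9). Every accepted direction is thus within $r$ of some $\pm q_j$.

**Finding the sources.** Fix an admissible inverse-polynomial radius $r$, and set $r_1=\theta(r)$ and $r_2=\theta(r_1)$. For $q=q_j$, the response $h_j$ stays in $\|z\|\le r_2/2$ for a time of at least $r_2/\Pi$, with weight at least $1/\Pi$. Apply (13) at radius $r_2$ with $\chi=\zeta(\|\xi\|^2)$. It shows that $y/\|y\|$ lies within $r_2$ of $q_j$ with inverse-polynomial probability. With high probability, an independent batch of polynomial size contains such a direction for every $j$.

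Probe all directions in this batch at radius $r_1$. Since $\|f_j\|\ge1/\kappa$, each source has an accepted direction. Every accepted direction is within $r_1$ of some $\pm q_j$. The source lines are separated by $1/\kappa$, so grouping the accepted lines gives exactly $p$ groups.

Finally, probe one representative of each group at radius $r$. It lies within $\theta(r)$ of its source, so Probe returns the corresponding $\pm v_j$ to within $\varepsilon$. This proves (b). □

## References

Anderson, J., Goyal, N., Nandi, A., and Rademacher, L. Heavy-tailed independent component analysis. In *FOCS*, 2015.

Ax, J. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

Brück, F., Engelke, S., and Volgushev, S. Graph structure learning for stable processes. arXiv:2601.06264, 2026.

Comon, P. Independent component analysis, a new concept? *Signal Processing*, 36(3):287–314, 1994.

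Dettling, P., Homs, R., Améndola, C., Drton, M., and Hansen, N. R. Identifiability in continuous Lyapunov models. *SIAM Journal on Matrix Analysis and Applications*, 44(4), 2023.

Gnecco, N., Meinshausen, N., Peters, J., and Engelke, S. Causal discovery in heavy-tailed models. *Annals of Statistics*, 49(3), 2021.

Kagan, A. M., Linnik, Yu. V., and Rao, C. R. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

Lacerda, G., Spirtes, P., Ramsey, J., and Hoyer, P. O. Discovering cyclic causal models by independent components analysis. In *UAI*, 2008.

Lamperti, J. On the isometries of certain function-spaces. *Pacific Journal of Mathematics*, 8:459–466, 1958.

Olver, P. J. *Equivalence, Invariants, and Symmetry*. Cambridge University Press, 1995.

Pad, P., Salehi, F., Celis, E., Thiran, P., and Unser, M. Dictionary learning based on sparse distribution tomography. In *ICML*, PMLR 70, 2017.

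Recke, C. O. and Hansen, N. R. Identifiability and estimation in continuous Lyapunov models. Preprint, 2026.

Sato, K. *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press, 1999.

Sato, K. and Yamazato, M. Operator-selfdecomposable distributions as limit distributions of processes of Ornstein–Uhlenbeck type. *Stochastic Processes and their Applications*, 17:73–100, 1984.

Shimizu, S., Hoyer, P. O., Hyvärinen, A., and Kerminen, A. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030, 2006.

Squires, C., Seigal, A., Bhate, S., and Uhler, C. Linear causal disentanglement via interventions. In *ICML*, 2023.

Varando, G. and Hansen, N. R. Graphical continuous Lyapunov models. In *UAI*, 2020.
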